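# Whom to randomise under a single-index contrast function with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kernel estimation of a treatment rule under a single-index contrast uses only patients near the decision boundary. We ask whether a sequential trial should then randomise only those patients, if it is to minimise regret, the total loss from inferior treatment. We assume standard normal covariates, bounded outcomes, a bounded threshold and at most $s$ active covariates, with $s\ge2$ known and $n\ge64s$ patients. The main effect is arbitrary and the monotone link is unknown. All rates below hold up to logarithmic factors. If the link vanishes to order $\gamma$ at the boundary, the minimax regret is
$$n^{\gamma/(2\gamma+1)}+s\,(n/s)^{\min\{\gamma/(2\gamma+1),\ 2/(\gamma+3)\}},$$
and one design attains it for every $\gamma$. Randomising near the boundary suffices when $\gamma\le2$. When $\gamma>2$, local designs, defined by a bound on their total squared loss, can be worse by a power of $n$. Over all monotone links that rise by at least a fixed small amount within unit distance of the boundary, with no smoothness or margin condition, the minimax regret is $\sqrt n+s^{3/5}n^{2/5}$. This improves on the general-purpose rate $\sqrt{sn}$.

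**KEYWORDS** Adaptive design; contextual bandit; kernel weighting; minimax regret; personalised medicine

## 1. Introduction

A trial that learns which patients benefit from a treatment must give the inferior treatment to some of its participants. How much they lose depends on who is randomised. A patient for whom the two treatments are nearly equivalent loses little, but may also reveal little.

Xiong, Yu, and Shao (2017) modelled the contrast function as an unknown increasing link of a linear index and left the main effect unspecified. Their kernel-weighted equation discards every patient whose fitted contrast lies outside a shrinking window around zero. The discarded patients are exactly those whom randomisation harms most. This suggests a question about design: should the window also decide who is randomised? The answer is not obvious. All level sets of a single-index contrast are parallel, so patients far from the boundary also carry information about its orientation.

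Work on sequential allocation follows two broad approaches. The first models the outcome under each treatment, either linearly (Goldenshluger & Zeevi, 2013), nonparametrically (Perchet & Rigollet, 2013) or through a single index (Kang et al., 2025; Ma & Cai, 2025). The closest result is that of Ma and Cai. With $p$ covariates, link smoothness $b$ and margin exponent $\alpha$, they obtain the minimax rate $n^{1-(1+\alpha)b/(2b+1)}+n(p/n)^{(1+\alpha)/2}$, up to logarithms, over a range of these parameters. Each treatment's outcome must be a nondegenerate monotone single-index regression, which excludes an arbitrary main effect. Their model and ours are not nested.

The second approach leaves the main effect free. Greenewald et al. (2017), Krishnamurthy, Wu, and Syrgkanis (2018) and Kim, Kim, and Oh (2025) obtain square-root regret for linear effects. For the present model, the bound of Beygelzimer et al. (2011) for Vapnik–Chervonenkis classes gives $\sqrt{sn}$, up to logarithms, and uses only the linearity of the best rule. Tie-breaker designs (Li & Owen, 2022) also weigh information against the welfare of participants, but along a score that is given in advance.

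We determine how the minimax regret depends on the link when the covariates are Gaussian. The cheapest window is the one whose bandwidth $h$ minimises $h^2/G(h)$, where $G(h)$ is the rise of the link across the window. Quadratic flatness is therefore the point at which the boundary stops being the best place to experiment. It is also the least favourable case for learning the index, and it produces the exponent $2/5$. That clearly inferior actions can be worth taking for their information is known in linear bandits (Hao, Lattimore, & Wang, 2020; Lattimore & Szepesvári, 2017). To our knowledge, the dependence on the link, the transition at order two and the resulting rates are new.

Section 2 gives the model and an identity on which the design rests. Section 3 presents the design, its regret bound, a lower bound and the cost of staying local. Section 4 works out the rates for several classes of links. The article is theoretical and reports no numerical study. The theorems are proved in the Appendix.

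## 2. Model and preliminaries

Patients $t=1,\dots,n$ have independent and identically distributed covariates $X_t\sim N(0,I_p)$ and potential outcomes $Y_t(0),Y_t(1)\in[0,1]$. The contrast function is
$$\Delta(X)=E\{Y(1)-Y(0)\mid X\}=g(\theta^TX-\tau). \tag{1}$$
Here $g$ is nondecreasing with $g(0)=0$, $|\tau|\le1$, and $\theta$ is a unit vector with at most $s$ non-zero components. We assume $2\le s\le p$ and $n\ge128$ throughout. Only $n$, $p$, $s$ and the covariate distribution are known.

A design specifies the probability of $A_t=1$ as a function of $X_t$ and the data from earlier patients. It then observes $Y_t=Y_t(A_t)$. Write $x^+$ and $x^-$ for positive and negative parts. The loss of patient $t$ and the regret are
$$\ell_t=(1-A_t)\Delta(X_t)^++A_t\Delta(X_t)^-,\qquad R_n=E\sum_{t=1}^n\ell_t .$$
Three remarks explain the setting.

(1) Model (1) is that of Xiong et al. (2017) with $\beta=(-\tau,\theta^T)^T$. Their simulations also use standard normal covariates, although their theory allows other densities. We do not use their theorems.

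(2) Their estimator needs $g'(0)>0$. We allow $g$ to be flat or discontinuous. A link that is flat at zero describes a sizeable group for whom the choice of treatment hardly matters.

(3) Apart from the range of the outcomes, nothing is assumed about $E\{Y(0)\mid X\}$.

The link enters our bounds through
$$G(h)=g(h)-g(-h),\qquad \underline G(h)=\min\{g(h),-g(-h)\}.$$
With $1/0=\infty$, define
$$\Theta_n=\sup_{0<\delta\le1}\min\Big\{\sqrt{n\delta},\ \frac1{\underline G(\delta)}\Big\},\qquad
\Psi_n=\sup_{0<\delta\le1}\min\Big\{n\delta G(\delta),\ \frac{s}{\delta^2}\inf_{\delta\le h\le1}\frac{h^2}{G(h)}\Big\}. \tag{2}$$

Informally, $\Theta_n$ is the cost of learning $\tau$ and $\Psi_n$ is the cost of learning $\theta$. Tolerating an error $\delta$ in $\theta$ for the whole trial costs about $n\delta G(\delta)$. In a window of bandwidth $h$, the link has average slope of order $G(h)/h$. Halving the error there takes about $sh^2/\{\delta G(h)\}^2$ randomised patients, each of whom loses about $G(h)$.

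We next derive the identity behind the design. For a patient randomised with probability $1/2$, let $W=(2A-1)(2Y-1)$, so that $|W|\le1$ and $E(W\mid X)=\Delta(X)$. Fix a unit vector $v$ with $\rho=v^T\theta>0$, and put $U=v^TX$ and $T=\theta^TX$. The function $\bar g(u)=E(\Delta\mid U=u)$ is nondecreasing, because $T-\rho U$ is independent of $U$.

Let $\varphi$ be the standard normal density and $K(u)=(1-|u|)^+$. Suppose that patients with $|U-a|\le h$ are randomised. For these patients define
$$\zeta=\frac{W\,\mathrm{sign}(U-a)}{\varphi(U)},\qquad \psi=\frac{W\,(X-Uv)}{\varphi(U)}\,K\Big(\frac{U-a}{h}\Big), \tag{3}$$
and set both to zero for all others. Then
$$\mu_h:=E\zeta=\int_0^h\{\bar g(a+u)-\bar g(a-u)\}\,du,\qquad h\,E\psi=\mu_h\,(\theta/\rho-v). \tag{4}$$

The first equality is immediate. For the second, suppose first that $g$ has a bounded derivative. Since $X-Uv\sim N(0,I-vv^T)$ is independent of $U$, Gaussian integration by parts gives
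$$E\{\Delta\,(X-Uv)\mid U=u\}=(\theta/\rho-v)\,\bar g'(u).$$
Multiply by $hK\{(u-a)/h\}$ and integrate by parts in $u$. A general $g$ follows by smoothing and dominated convergence.

Equation (4) is a weighted average-derivative identity in the manner of Brillinger (1983) and Stoker (1986). The triangular kernel gives it an extra property. When $v$ and $a$ are accurate enough, $\mu_h$ also bounds the harm done by randomising in the window; see (A7). One statistic thus measures both what a window reveals and what it costs.

## 3. Methodology and theory

Let $L=20\log(np)$ and $D(y)=C_1(\sqrt{Ly}+L)$, where $C_1\ge1$ is the absolute constant in (A1). Let $\mathcal H(x)$ keep the $s$ components of $x$ that are largest in absolute value and set the rest to zero. The Euclidean norm is $\|\cdot\|$. The following design runs until all $n$ patients have been treated.

**Step 0 (start).** Randomise every patient. Stop at the first $m$ for which $x=\mathcal H(\sum_{t\le m}W_tX_t)$ satisfies $\|x\|\ge768\sqrt{sL}\,D(m)$. Set $v=x/\|x\|$ and $\delta=2^{-7}$.

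**Step 1 (threshold).** Put $U_t=v^TX_t$ and $I_1=[-2,2]$. For $j=1,2,\dots$, as long as the length $|I_j|$ exceeds $16\delta$, take a batch of $m_j=2^j$ new patients. Randomise those with $U_t\in I_j$. Give treatment 1 to those to the right of $I_j$ and treatment 0 to those to the left. From this batch compute
$$V_j(x)=\sum_t W_t\,I(U_t\in I_j,\ U_t>x),\qquad x\in I_j\cap n^{-1}\mathbb Z .$$
Let $I_{j+1}$ be the convex hull of the grid points with $V_j(x)\ge\max V_j-3D(m_j|I_j|)$.

Once $|I_j|\le16\delta$, let $a$ be its midpoint. If $\delta\le2/n$, use $A_t=I(U_t>a)$ for all remaining patients. Otherwise go to Step 2.

**Step 2 (direction).** Consider the bandwidths $h\in\{64\delta,128\delta,\dots,2\}$. Let $m_h$ count the patients allotted to $h$ in this step, and let $S_h$ and $P_h$ be their sums of $\zeta$ and $\psi$. Before seeing the next patient, choose an $h$ that minimises
$$M_h=S_h+D(m_hh).$$
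Randomise the patient if $|U_t-a|\le h$, and otherwise use $A_t=I(U_t>a)$. Stop when some $h$ satisfies
$$S_h\ge12\sqrt{sL}\,(h/\delta)\,D(m_hh). \tag{5}$$
Replace $v$ by $\mathcal H(v+hP_h/S_h)$, scaled to unit length. Halve $\delta$ and return to Step 1.

Refining a direction from data in a band is the idea of margin-based active learning (Balcan, Broder, & Zhang, 2007; Zhang & Li, 2021). Equalising the $M_h$ adapts the regret balancing of Abbasi-Yadkori, Pacchiano, and Phan (2020). Here it lets the cheapest bandwidth finish first, without estimating $g$.

**Theorem 3.1:** *Under the model of Section 2, for every link with $G(1)>0$, this design satisfies*
$$R_n\le CL^4\{\Theta_n+\Psi_n+s/G(1)\},$$
*where $C$ is an absolute constant.*

We now show that the bound is sharp around each link in a broad family. Call $g_0$ *regular of order* $\gamma>0$ if it is odd and nondecreasing, $g_0(u)/u^\gamma$ is nonincreasing on $(0,\infty)$, and
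$$0<\sup g_0\le\min\{4g_0(1),\,1/8\}.$$
Such a link may behave like different powers at different scales, and it may depend on $n$. Let $\mathcal P(g_0)$ consist of all distributions in the model whose link satisfies
$$g_0(|u|/2)\le|g(u)|\le g_0(2|u|)\quad\text{for all }u .$$

**Theorem 3.2:** *Let $g_0$ be regular of order $\gamma$. Compute $G$, $\Theta_n$ and $\Psi_n$ from $g_0$, and assume $nG(1)^2\ge s$. There are constants $c,C>0$, depending only on $\gamma$, such that*
$$c\Big(\Theta_n+\frac{\Psi_n}{\log n}\Big)\le\inf_{\text{designs}}\ \sup_{\mathcal P(g_0)}R_n\le CL^4(\Theta_n+\Psi_n).$$
*The design above attains the upper bound without knowing $g_0$ or $\gamma$. The lower bound $c\Psi_n/\log n$ holds even when $g=g_0$ and $\tau=0$ are known.*

To answer our opening question, we must say what it means for a design to stay near a boundary that it does not yet know. Call a design *$\Lambda$-local* on a class if
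$$Q_n:=E\sum_{t=1}^n\ell_t^2\le\Lambda s$$
throughout the class. For every $h>0$, such a design gives the inferior treatment to at most $\Lambda s/h^2$ patients with $|\Delta|>h$, on average. Up to the factor $\Lambda$, this is the usual sample size for resolving effects of size $h$ with $s$ parameters.

The *narrow version* of our design uses only $h=64\delta$ in Step 2. We compare designs around the links
$$g_\gamma(u)=\frac{\mathrm{sign}(u)\,|u|^\gamma}{8(1+|u|^\gamma)},$$
which are regular of order $\gamma$ and have $G(1)=1/8$.

**Theorem 3.3:** *Let $n\ge64s$. On $\mathcal P(g_\gamma)$ the following hold, with constants depending only on $\gamma$.*

*(i) For every $\gamma>0$, the narrow version is $CL^3$-local and has $R_n\le CL^3s(n/s)^{\gamma/(2\gamma+1)}$.*

*(ii) If $\gamma>2$ and $\Lambda\ge1$, every $\Lambda$-local design has*
$$\sup_{\mathcal P(g_\gamma)}R_n\ge c\,(\Lambda\log n)^{-\gamma/2}\,s\,(n/s)^{\gamma/(2\gamma+1)} .$$

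## 4. Examples

In this section $n\ge64s$, and minimax rates are stated up to constants and powers of $L$.

### 4.1. Links of a given order

For $g_\gamma$, both $G(h)$ and $\underline G(h)$ are of order $h^\gamma$ on $(0,1]$. Up to a constant, the infimum in (2) is reached at $h=\delta$ when $\gamma\le2$ and at $h=1$ when $\gamma\ge2$. Balancing the terms in (2) gives the following.

**Corollary 4.1:** *The minimax regret over $\mathcal P(g_\gamma)$ is*
$$n^{\gamma/(2\gamma+1)}+s\,(n/s)^{\min\{\gamma/(2\gamma+1),\ 2/(\gamma+3)\}} .$$

Suppose that $s\asymp n^b$ with $0<b<1$ and $\log p=O(\log n)$. By Theorem 3.3, a local design with polylogarithmic $\Lambda$ can attain this rate if and only if $\gamma\le2$. For $\gamma>2$, every such design loses a power of $n$.

Suitably scaled logistic and probit links, as considered by Xiong et al. (2017), behave like $\gamma=1$. For them the boundary is the right place to randomise. The best bandwidth can also be intermediate. If $g_0(u)\propto\min(u/h_0,1)^3$ for $u>0$, with $h_0<1$, then $h^2/G(h)$ is smallest at $h_0$.

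### 4.2. Arbitrary monotone links

**Corollary 4.2:** *Let $\sqrt{s/n}\le\sigma\le1/8$. Over all distributions in the model with $G(1)\ge\sigma$, the minimax regret is*
$$\sqrt n+\sigma^{-1/5}s^{3/5}n^{2/5}.$$

*Proof.* Clearly $\Theta_n\le\sqrt n$. Take $h=\delta$ and $h=1$ in (2), and bound the minimum by a weighted geometric mean:
$$\Psi_n\le\sup_{\delta:\,G(\delta)>0}\{n\delta G(\delta)\}^{2/5}\Big\{\frac s{G(\delta)}\Big\}^{2/5}\Big\{\frac{s}{\sigma\delta^2}\Big\}^{1/5}=\sigma^{-1/5}s^{3/5}n^{2/5}. \tag{6}$$
The right side is at least $s/\sigma$, so Theorem 3.1 gives the upper bound.

For the lower bound, apply Theorem 3.2 to $g_0=8\sigma g_2$, with the link known, and take $\delta=\{s/(n\sigma^2)\}^{1/5}$ in (2). This gives the second term. The first term is obtained at the end of Step 2 in the proof of Theorem 3.2. □

For fixed $\sigma$, the dimension thus affects the rate only through logarithms until $s$ reaches $n^{1/6}$.

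### 4.3. A margin condition

**Corollary 4.3:** *Fix $\alpha>0$ and a sufficiently large $C_0=C_0(\alpha)$. Over all distributions in the model with $P(|\Delta|\le x)\le C_0x^\alpha$ for every $x>0$, the minimax regret is*
$$n^{1/(2+\alpha)}+s\,(n/s)^{1/\{2+\max(\alpha,1/2)\}} .$$

*Proof.* For $h\le1$ we have $P\{|\Delta|\le\underline G(h)\}\ge\varphi(2)h$, so $\underline G(h)\ge ch^{1/\alpha}$. Hence $\Theta_n\le Cn^{1/(2+\alpha)}$ and
$$\Psi_n\le\sup_\delta\min\{\sqrt{sn\delta},\ Cs\delta^{-1/\alpha}\}\le Cs(n/s)^{1/(2+\alpha)} .$$
Inequality (6) also applies, with $\sigma$ a constant. For the lower bound, the class contains $\mathcal P(g_\gamma)$ for both $\gamma=1/\alpha$ and $\gamma=\min(2,1/\alpha)$. □

In the term that involves the dimension, the single-index structure therefore does the work of a margin condition with exponent $1/2$.

We have not determined the exact logarithmic factors. Identity (4) uses Gaussian covariates, and an extension to an unknown covariate distribution remains open.

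## References

Abbasi-Yadkori, Y., Pacchiano, A., & Phan, M. (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.

Balcan, M.-F., Broder, A., & Zhang, T. (2007). Margin based active learning. *Conference on Learning Theory*.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., & Schapire, R. E. (2011). Contextual bandit algorithms with supervised learning guarantees. *Artificial Intelligence and Statistics*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Goldenshluger, A., & Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems, 3*, 230–261.

Greenewald, K., Tewari, A., Murphy, S., & Klasnja, P. (2017). Action centered contextual bandits. arXiv:1711.03596.

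Hao, B., Lattimore, T., & Wang, M. (2020). High-dimensional sparse linear bandits. *Advances in Neural Information Processing Systems*.

Kang, Y., et al. (2025). Single index bandits: Generalized linear contextual bandits with unknown reward functions. Preprint.

Kim, S.-J., Kim, G.-S., & Oh, M. (2025). Experimental design for semiparametric bandits. arXiv:2506.13390.

Krishnamurthy, A., Wu, Z. S., & Syrgkanis, V. (2018). Semiparametric contextual bandits. arXiv:1803.04204.

Lattimore, T., & Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *Artificial Intelligence and Statistics*.

Li, H. H., & Owen, A. B. (2022). A general characterization of optimal tie-breaker designs. arXiv:2202.12511.

Ma, W., & Cai, T. T. (2025). Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

Perchet, V., & Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Annals of Statistics, 41*, 693–721.

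Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica, 54*, 1461–1481.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Xiong, C., Yu, M., & Shao, J. (2017). Treatment recommendation and parameter estimation under single-index contrast function. *Statistical Theory and Related Fields, 1*, 171–181.

Zhang, C., & Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *Conference on Learning Theory*.

## Appendix

**Proof of Theorem 3.1:** In this proof $c$ and $C$ are absolute constants. The *cost* of a set of patients is the sum of their expected losses, each conditional on the data from earlier patients. The expected total cost is $R_n$.

*Concentration.* Bernstein's inequality (Boucheron, Lugosi, & Massart, 2013, Theorem 2.10) has the following consequence. If $\xi_i$ are independent and identically distributed with $E|\xi_i|^q\le q!\,C^qw$ for all integers $q\ge2$, then with probability at least $1-2e^{-L}$,
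$$\Big|\sum_{i\le m}(\xi_i-E\xi_i)\Big|\le C_1(\sqrt{Lmw}+L)=D(mw). \tag{A1}$$
Conditionally on the start of a step or batch, this applies to:

- the components of $WX$ in Step 0, with $w=1$;
- the summands of $V_j(x)$ in Step 1, with $w=|I_j|$;
- $\zeta$ and the components of $\psi$ in Step 2, with $w=h$.

In the last case $|U|\le4$ in the window, and the components of $X-Uv$ are normal with variance at most one, independently of $U$. The bandwidth is chosen before the patient is seen, so the patients allotted to it may be taken from a separate independent sequence.

At most $10pn^3$ inequalities are involved. They all hold with probability at least $1-1/n$. The complementary event contributes at most 1 to $R_n$, and we exclude it from now on.

*Thresholding.* If $y$ has at most $s$ non-zero components and $x=y+e_1+e_2$, then
$$\|\mathcal H(x)-y\|\le2\{\sqrt{2s}\,\|e_1\|_\infty+\|e_2\|\}. \tag{A2}$$
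Indeed, let $x_J$ be $x$ restricted to the union of the supports of $y$ and $\mathcal H(x)$. Then $\mathcal H(x)$ is a best $s$-sparse approximation to $x_J$, so $\|\mathcal H(x)-y\|\le2\|x_J-y\|$. We also use
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\max(\|x\|,\|y\|)}. \tag{A3}$$

We show by induction that whenever Step 1 begins,
$$\|v-\theta\|\le\delta/\sqrt L,\qquad 1/n\le\delta\le2^{-7}. \tag{A4}$$
Under (A4), $\rho\ge1/2$ and $\|\theta/\rho-v\|=\sqrt{1-\rho^2}/\rho\le2\delta$. For a new patient, the event $B=\{|U-T|>\delta\}$ has probability at most $2e^{-L/2}\le1/n$.

*Step 0.* Let $\nu$ be the Stieltjes measure of $x\mapsto g(x-\tau)$, and let $\Phi$ be the normal distribution function. We have $E(WX)=\lambda\theta$, where
$$\lambda=E(T\Delta)=\int\varphi\,d\nu\in[\varphi(2)G(1),\,1].$$
Since $|\tau|\le1$ and $1-\Phi\le C\varphi$ on $[-1,\infty)$,
$$E|\Delta|\le\int_{[\tau,\infty)}(1-\Phi)\,d\nu+\int_{(-\infty,\tau]}\Phi\,d\nu\le C\lambda .$$
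When the step stops, (A1)–(A3) give $\|v-\theta\|\le4\sqrt2/(768\sqrt L)$, which implies (A4).

If the step has not stopped after $m$ patients, (A2) gives $m\lambda\le C\sqrt{sL}\,D(m)$, and hence $m\le CsL^2/\lambda^2$. The cost of Step 0 is therefore at most $CsL^2/G(1)$.

*Step 1.* Let $r(x)=E\Delta^+-E\{\Delta I(U>x)\}$ be the expected loss of the rule $I(U>x)$. Its derivative is $\bar g\varphi$ almost everywhere, so $r$ is quasi-convex and 1-Lipschitz. Randomising on $[x,x']$ has expected loss $\{r(x)+r(x')\}/2$.

Off $B$, the rule with $x=\tau+\delta$ incurs a loss only when $\tau<T\le\tau+2\delta$. A symmetric statement holds for $x=\tau-\delta$. Thus
$$\inf r\le\delta\,\underline G(2\delta)+1/n. \tag{A5}$$
Also $r(x)\ge r(\tau+\delta)-1/n$ for $x>\tau+\delta$, and symmetrically on the left. There is consequently a grid point $x^*$ with $|x^*-\tau|\le2\delta$ and $r(x^*)\le\inf r+2/n$.

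Put $y_j=m_j|I_j|$. The mean of $V_j(x)-V_j(x')$ is $m_j\{r(x')-r(x)\}$, and a completed batch has $m_j\le n$. If $x^*\in I_j$, then
$$V_j(x^*)\ge\max V_j-2D(y_j)-2,$$
so $x^*$ is never discarded. Every retained grid point satisfies $m_j\{r(x)-r(x^*)\}\le5D(y_j)$. By quasi-convexity,
$$m_j\{r(x)-\inf r\}\le6D(y_j)\qquad\text{for all }x\in I_{j+1}.$$

Suppose that batch $j+1$ is started, so that $w=|I_{j+1}|>16\delta$. The interval extends at least $w/2$ to one side of $x^*$, say the right. Off $B$, a patient with $U-x^*\in[3w/8,w/2]$ has $T-\tau\ge w/8$. Hence
$$r(x^*+w/2)-r(x^*+3w/8)\ge cw\,\underline G(w/8)-2/n .$$
The last two displays give
$$y_{j+1}\,\underline G(|I_{j+1}|/8)\le CD(y_j). \tag{A6}$$
Since $2\delta<w/8$, (A5) and (A6) give $m_j\inf r\le CD(y_j)$. Batch $j+1$ therefore costs at most $CD(y_j)$. The first batch costs at most 2.

Among the batches started, choose $j$ with $y_j$ largest. If $j=1$, then $y_j=8\le L$. If $y_j>L$, then (A6) and $y_{j-1}\le y_j$ give
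$$\sqrt{y_j}\le C\sqrt L/\underline G(|I_j|/8).$$
We also have $y_j\le2n|I_j|$ and $\Theta_n\ge1$. In all cases, therefore, $D(y_j)\le CL\Theta_n$.

There are at most $L$ batches, so one pass through Step 1 costs at most $CL^2\Theta_n$. If it ends, then $|a-\tau|\le10\delta$. If also $\delta\le2/n$, the remaining patients cost at most $C$.

*Step 2.* We first show that every bandwidth satisfies
$$E\{|\Delta|I(|U-a|\le h)\}\le4\mu_h+\frac Cn,\qquad \frac{hG(h/2)}8-\frac Cn\le\mu_h\le hG(2h)+\frac Cn. \tag{A7}$$
The function $f(u)=E(\Delta^+\mid U=u)$ is nonnegative and nondecreasing. Put $J=\int_a^{a+h}f$. Off $B$, $\Delta^+=0$ when $U\le a-h/2$. Hence
$$\int_{a-h}^{a-h/2}f\le C/n,\qquad\int_{a-h/2}^af\le J/2,\qquad\int_{a-h}^{a+h}f\le2J .$$
It follows that $\Delta^+$ contributes at least $J/2-C/n$ to $\mu_h$. Off $B$, $U\ge a+3h/4$ implies $T-\tau\ge h/2$, so $J\ge hg(h/2)/4-C/n$.

Adding the symmetric bounds for $\Delta^-$ proves the first two inequalities in (A7). The third holds because $|T-\tau|\le2h$ in the window, off $B$.

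Suppose that (5) holds, and write $D=D(m_hh)$. By (4),
$$v+\frac{hP_h}{S_h}-\frac\theta\rho=\frac{h(P_h-m_hE\psi)}{S_h}+\Big(\frac{m_h\mu_h}{S_h}-1\Big)\Big(\frac\theta\rho-v\Big).$$
By (A1)–(A3) and $h\ge64\delta$, the distance from the new direction to $\theta$ is at most
$$4(\sqrt{2s}\,h+2\delta)D/S_h\le6\sqrt s\,hD/S_h\le\delta/(2\sqrt L).$$
This completes the induction for (A4).

To bound the cost, consider any moment at which a bandwidth is chosen. Write $y=m_hh$ and $\kappa=12\sqrt{sL}\,h/\delta$. Since (5) has not yet held,
$$m_h\mu_h\le M_h\le2\kappa D(y).$$
Then (A7) gives $yG(h/2)\le C\kappa D(y)$. Treating $y\le L$ and $y>L$ separately, we obtain $D(y)\le C\kappa L/G(h/2)$. Hence
$$M_h\le\frac{CL^2sh^2}{\delta^2G(h/2)}. \tag{A8}$$
Put $\delta'=128\delta\le1$. For the smallest bandwidth, (A1) and (A7) also give
$$M_{64\delta}\le C\{n\delta'G(\delta')+\sqrt{Ln\delta'}+L\}. \tag{A9}$$

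If $n\delta'G(\delta')^2\ge1$, then $\sqrt{n\delta'}\le n\delta'G(\delta')$. Otherwise $\sqrt{n\delta'}\le1/\underline G(\delta')$, and so $\sqrt{n\delta'}\le\Theta_n$. For each $u\in[\delta',1]$ there is an available bandwidth in $[2u,4u)$. Thus (A8) and (A9) yield
$$\min_hM_h\le CL^2(\Theta_n+\Psi_n).$$
Applying this at the last moment at which a given $h$ is chosen shows that its final count satisfies $(m_h-1)\mu_h\le CL^2(\Theta_n+\Psi_n)$.

Off $B$, patients outside the window incur no loss. By (A7), each bandwidth therefore costs at most $CL^2(\Theta_n+\Psi_n)$. There are at most $L$ bandwidths and at most $L$ passes through Steps 1 and 2. Adding the costs completes the proof. □

**Proof of Theorem 3.2:** Constants may now depend on $\gamma$. On $\mathcal P(g_0)$, the functions $G$ and $\underline G$ are within a factor $2^\gamma$ of those of $g_0$. Taking $\delta=1$ in (2) shows that $\Psi_n\ge s/G(1)$. The upper bound follows from Theorem 3.1.

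*Step 1: reduction to testing.* Fix a design. For a contrast $\Delta_j$ bounded by $1/8$, let $\ell_j(a,x)$ be the loss from giving treatment $a$ at $x$. Let $Y(a)$ be Bernoulli with mean $1/2-\ell_j(a,X)$. This distribution has contrast $\Delta_j$.

Write $P_j$ for the law of the trial and $\ell_{jt}=\ell_j(A_t,X_t)$. The chain rule for Kullback–Leibler divergence gives
$$\mathrm{KL}(P_j,P_k)\le5\,E_j\sum_t(\ell_{jt}-\ell_{kt})^2. \tag{A10}$$
Let $\hat R_j$ be the total cost, under $\Delta_j$, of the allocation functions that the design actually uses. It is a function of the data, and its mean under $P_j$ is the regret. Where two contrasts have opposite signs, each treatment is inferior under one of them. Hence
$$\hat R_j+\hat R_k\ge nE\{\min(|\Delta_j|,|\Delta_k|)\,I(\Delta_j\Delta_k<0)\}. \tag{A11}$$

We use two standard inequalities (Tsybakov, 2009, Chapter 2). The first is $\int\min(dP,dP')\ge e^{-\mathrm{KL}(P,P')}/2$. The second is Fano's inequality: a test among $M$ laws with pairwise divergences at most $b$ has average error at least $1-(b+\log2)/\log M$.

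*Step 2: the threshold.* Regularity makes $g_0$ positive and continuous on $(0,\infty)$. Choose $\delta\le1$ with $n\delta g_0(\delta)^2=1/4$. Then $\Theta_n\le2\sqrt{n\delta}$.

Fix $\theta$. Let $\chi_1$ and $\chi_2$ be the continuous maps that equal the identity outside $(-\delta,\delta)$, vanish at $\delta/2$ and $-\delta/2$ respectively, and are linear between these knots. Their slopes lie in $[2/3,2]$, so the contrasts $\Delta_j=g_0\{\chi_j(T)\}$ define members of $\mathcal P(g_0)$.

The two contrasts agree for $|T|\ge\delta$, so (A10) is at most $5/4$. For $|T|\le\delta/4$ they have opposite signs and magnitudes at least $g_0(\delta/6)$. The right side of (A11) is thus at least $cn\delta g_0(\delta)$. Integrating (A11) against $\min(dP_1,dP_2)$ shows that one of the two regrets is at least $c\Theta_n$.

For Corollary 4.2, take instead two contrasts that equal $\mathrm{sign}(T)/8$ for $|T|>1/4$ and equal $\pm1/(8\sqrt n)$ for $|T|<1/4$. They have $\tau=\mp1/4$ and $G(1)=1/4$. The same argument gives the lower bound $c\sqrt n$.

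*Step 3: a family of directions.* Let $g=g_0$, $\tau=0$ and $0<\delta\le1$. Take a maximal $1/16$-separated set $\{u_j\}$ in the unit ball of $\mathbb R^{s-1}$. It has $M\ge16^{s-1}\ge4^s$ points. Put
$$\theta_j=\big(\sqrt{1-\delta^2\|u_j\|^2/4},\ \delta u_j^T/2,\ 0,\dots,0\big)^T,\qquad T_j=\theta_j^TX .$$
Then $\delta/32\le\|\theta_j-\theta_k\|\le2\delta$ for $j\ne k$.

Project $X$ on the plane spanned by $\theta_j$ and $\theta_k$. The length $N$ of the projection is independent of its uniformly distributed angle. Consider the middle third of a wedge on which $T_jT_k<0$, restricted to $N\ge1$. This set has probability at least $c\delta$, and on it $|T_j|,|T_k|\ge\delta/200$. By (A11),
$$\hat R_j+\hat R_k\ge2\eta,\qquad\text{where }\eta=cn\delta g_0(\delta).$$

Suppose that all $M$ regrets are at most $\eta/4$. At most one index has $\hat R_j<\eta$, and selecting it gives a test with error at most $1/4$, by Markov's inequality. This contradicts Fano's inequality if
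$$\mathrm{KL}(P_j,P_k)\le s/2\quad\text{for all }j,k. \tag{A12}$$

*Step 4: the divergence.* Continue to suppose that the regrets are at most $\eta/4$. Define
$$\omega(\delta)^2=\sup_{x\ge1}g_0(x\delta)/x^2 .$$
The function $\omega$ is nondecreasing, and $\omega(b\delta)\le b\,\omega(\delta)$ for $b\ge1$. The signed square root $q=\mathrm{sign}(g_0)|g_0|^{1/2}$ satisfies
$$|q(u)-q(u')|\le C\omega(d)\quad\text{whenever }|u-u'|\le d. \tag{A13}$$
If both points lie in $[-2d,2d]$, the left side is at most $2g_0(2d)^{1/2}\le4\omega(d)$. Otherwise we may assume $d\le u\le u'$. The left side is then at most
$$q(u)\{(1+d/u)^{\gamma/2}-1\}\le Cq(u)d/u\le C\omega(d).$$

Put $e=T_k-T_j$ and $d=4\delta\sqrt{\log n}$. Since $P(|e|>d)\le2n^{-2}$, patients with $|e|>d$ contribute at most $1/n$ to (A10). For the other patients, note that $\sqrt{\ell_j}$ is $q(T_j)^+$ under treatment 0 and $q(T_j)^-$ under treatment 1. Hence (A13) gives
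$$(\ell_j-\ell_k)^2\le2(\ell_j+\ell_k)\big(\sqrt{\ell_j}-\sqrt{\ell_k}\big)^2\le C(\log n)\,\omega(\delta)^2(\ell_j+\ell_k).$$

If $|e|<|T_j|$, then $\ell_k\le2^\gamma\ell_j$. Otherwise both losses are at most $g_0(2|e|)$. Now $|e|\le2\delta N$, and the event $|T_j|\le2\delta N$ is independent of $N$ and has probability at most $C\delta$. Also $g_0(4\delta N)\le g_0(\delta)\max(1,4N)^\gamma$. Therefore
$$E\{g_0(2|e|)^i\,I(|T_j|\le|e|)\}\le C\delta g_0(\delta)^i,\qquad i=1,2. \tag{A14}$$
Combining these bounds gives
$$\mathrm{KL}(P_j,P_k)\le C(\log n)\,\omega(\delta)^2\,n\delta g_0(\delta)+1/n .$$

For a small constant $c_0$, (A12) thus holds whenever $n\delta g_0(\delta)\le c_0s/\{\omega(\delta)^2\log n\}$. For such $\delta$, some regret exceeds $\eta/4$.

If this condition fails at $\delta$, choose $\delta_*<\delta$ with $n\delta_*g_0(\delta_*)=c_0s/\{\omega(\delta)^2\log n\}$. The condition holds at $\delta_*$, because $\omega$ is nondecreasing. In either case the maximal regret is at least
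$$c\min\Big\{n\delta g_0(\delta),\ \frac{s}{\omega(\delta)^2\log n}\Big\}.$$
Finally, $\sup g_0\le4g_0(1)$ implies $\omega(\delta)^2\le2\delta^2\sup_{\delta\le h\le1}G(h)/h^2$. Taking the supremum over $\delta$ gives $c\Psi_n/\log n$. Together with Step 2, this completes the proof. □

**Proof of Theorem 3.3:** (i) On $\mathcal P(g_\gamma)$, $|g(u)|$ is of order $|u|^\gamma$ on bounded sets. The proof of Theorem 3.1 applies with a single bandwidth. Step 0 costs at most $CsL^2$, and each pass through Step 1 costs at most $CL^2n^{\gamma/(2\gamma+1)}$. By (A7)–(A9), each pass through Step 2 costs at most
$$C\min\{L^2s\delta^{-\gamma},\ n\delta^{\gamma+1}+\sqrt{Ln\delta}+L\}\le CL^2s(n/s)^{\gamma/(2\gamma+1)} .$$
Here we use the first term when $\delta\ge(s/n)^{1/(2\gamma+1)}$ and the second otherwise. Summing over at most $L$ passes gives the regret bound.

For $Q_n$, the exceptional events and the final rule contribute at most $C$, and Step 0 contributes at most $CsL^2$. In Step 2, losses off $B$ are at most $C\delta^\gamma$, so each pass contributes at most $CsL^2$.

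In batch $j$ of Step 1, losses off $B$ occur only when $|T-\tau|\le2|I_j|$. The batch therefore contributes at most $Cz_j$, where $z_j=y_j|I_j|^{2\gamma}$. By (A6) and $|I_{j+1}|\le|I_j|\le4$,
$$z_{j+1}\le C(\sqrt{Lz_j}+L).$$
Induction gives $z_j\le CL$. Adding the contributions yields $Q_n\le CsL^3$.

(ii) Use the family in Step 3 of the preceding proof with $g_0=g_\gamma$. Suppose that all its regrets are at most $\eta/4\le Cn\delta^{\gamma+1}$.

When $|e|<|T_j|$, the two losses vanish together, and regularity gives $|\ell_j-\ell_k|\le C\ell_j|e|/|T_j|$. Since $\ell_j\le|T_j|^\gamma$,
$$(\ell_j-\ell_k)^2\le Ce^2\ell_j^{2-2/\gamma}.$$
For $\gamma>2$, Hölder's inequality gives
$$E_j\sum_t\ell_{jt}^{2-2/\gamma}\le R_n^{2/\gamma}Q_n^{1-2/\gamma}\le C(n\delta^{\gamma+1})^{2/\gamma}(\Lambda s)^{1-2/\gamma}.$$
Treat $|e|>d$ as before, and use (A14) with $i=2$ when $|e|\ge|T_j|$. With $x=n\delta^{2\gamma+1}/s$, we obtain
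$$\mathrm{KL}(P_j,P_k)\le Cs\{\Lambda(\log n)\,x^{2/\gamma}+x\}+1/n .$$

Choose $\delta$ so that $x=c_0(\Lambda\log n)^{-\gamma/2}$, with $c_0$ small. Then $\delta\le1$ and (A12) holds, which is a contradiction. Some regret is therefore at least
$$cn\delta^{\gamma+1}\ge c\,x\,s\,(n/s)^{\gamma/(2\gamma+1)} .$$
This completes the proof. □
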